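\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}_{0}}
\newcommand{\PP}{\mathbb{P}_{0}}
\newcommand{\ud}{u^{\dag}}
\newcommand{\ul}{u^{\mathrm{lo}}}

\begin{document}

\title[Exact rates for the artificial diagonal likelihood]
{Exact contraction rates for empirical Bayes with an artificial diagonal
likelihood in non-diagonal inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jia, Peng and Gao proposed to estimate the regularity of a Gaussian prior from
an artificial diagonal problem and to insert the estimate into the posterior of
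a non-diagonal linear inverse problem. We determine for which forward operators
this works when the truth is not assumed to be self-similar. Over a Sobolev
ball with minimax rate $n^{-\rho/2}$, the exact contraction exponent is
$\min\{\rho,\theta\}/2$. The number $\theta$ is explicit, and it depends on the
forward operator only through the positions of the nonzero matrix entries of
its inverse. When the artificial problem uses the weights of the prior, the
method is therefore adaptive if and only if this matrix is block triangular.
For a self-adjoint operator written in the eigenbasis of the prior, this means
that the problem was diagonal to begin with. A second explicit exponent governs
the rate at a fixed truth. Finally, we show that the artificial problem becomes
adaptive when it is written in a Gram--Schmidt basis. It then attains the
minimax rate, with no logarithmic loss, for every regularity and under a single
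link condition.
\end{abstract}

\maketitle

\section{Introduction}

The Bayesian solution of an inverse problem is a posterior measure
\cite{Stuart}. Its accuracy depends on the regularity of the prior, which in
practice has to be learned from the data. For most problems governed by partial
differential equations, the forward operator and the prior covariance have no
common eigenbasis, and each evaluation of the marginal likelihood involves the
determinant of a full matrix. It is therefore attractive to learn the
regularity from a diagonal substitute. This paper determines when that can be
done.

Let $\T:H\to G$ be a bounded injective linear operator between real separable
Hilbert spaces. We observe
\begin{align}\label{model}
d=\T\ud+\frac{1}{\sqrt n}\eta ,
\end{align}
where $\eta$ is Gaussian white noise on $G$. The prior is Gaussian with a
regularity index $r$, and $\mu^d_r$ is the corresponding posterior. An
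estimator $\hat r=\hat r_n(d)$ yields the empirical Bayes posterior
$\mu^d_{\hat r}$.

\textbf{Definition 1}. A positive sequence $\epsilon_n$ is a \emph{contraction
rate over} a set $\U\subset H$ if, for every $M_n\to\infty$,
\begin{align*}
\sup_{\ud\in\U}\E\,\mu^d_{\hat r}\{u:\|u-\ud\|\ge M_n\epsilon_n\}\to0 .
\end{align*}
If $\U=\{\ud\}$, we speak of a contraction rate \emph{at} $\ud$.

In the diagonal case, Knapik et al.\ \cite{KVZ} found the rates for a fixed
index. It was then shown in \cite{KSVZ} that maximizing the marginal likelihood
gives the minimax rate over all Sobolev balls, up to a logarithmic factor. For
direct problems, Rousseau and Szab\'o \cite{RS} obtained the rate without this
factor. If the scale of the prior is estimated instead of its regularity, the
rate saturates at a level fixed by the prior \cite{SVZ}.

In the non-diagonal case, Agapiou et al.\ \cite{ALS} treated Gaussian priors
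under a family of norm equivalences. Ray \cite{Ray} treated priors whose basis
vectors have finite expansions in the singular basis. Gugushvili et al.\
\cite{GVY} needed only one link condition, and obtained nearly optimal adaptive
rates for random series priors and Gaussian mixtures. Truncation levels were
selected from the data by Trabs \cite{Trabs} and, for nonlinear problems, by
Giordano and Szab\'o \cite{GS}. In numerical regularization, parameters are
chosen with a diagonalizable approximation of the operator in \cite{CKO,EJSTW}.

The work closest to ours is that of Jia, Peng and Gao \cite{JPG}. They expand
the data in the eigenbasis of the prior, treat the coefficients of $\T\ud$ as
if they were independent with variances $k^{-r}$, and maximize the likelihood
of this \emph{artificial diagonal problem}. They state the minimax rate for
self-similar truths, up to logarithms and an arbitrarily small power of $n$,
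and remark that self-similarity seems necessary for their estimates. No such
condition is needed in the diagonal case. This leads to our question: \emph{for
which operators does the artificial diagonal problem select the right prior for
all truths, and what is the rate when it does not?}

The answer depends on the zero pattern of $\T^{-1}$. Suppose that the prior
uses a basis $\{\phi_j\}$ with weights $\kappa_j\asymp j$, and that the
artificial problem uses a basis $\{\psi_k\}$ with weights $\omega_k\asymp k$.
Put
\begin{align}\label{theta}
\begin{split}
b_{jk}&=(\T^{-1}\psi_k,\phi_j),\qquad
\mathcal P=\{(j,k):b_{jk}\ne0,\ \kappa_j>\omega_k\},\\
\theta&=\inf_{(j,k)\in\mathcal P}\theta_{jk},\qquad
\theta_{jk}=\frac{\log\omega_k}{\log\kappa_j},
\end{split}
\end{align}
with $\theta=1$ if $\mathcal P$ is empty. Theorem \ref{main} shows that over a
Sobolev ball with minimax rate $n^{-\rho/2}$ the exact contraction exponent is
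$\min\{\rho,\theta\}/2$. Thus a single entry with $(j,k)\in\mathcal P$, however
small, makes the method saturate.

The mechanism is as follows. Let $\T\ud=n^{-\theta_{jk}/2}\psi_k$. The
artificial problem sees one coefficient and fits $\omega_k^{-r}$ to its square,
which gives $\kappa_j^{-r}\approx1/n$. The posterior then shrinks the direction
$\phi_j$ by a fixed proportion. But $\ud$ has a component of order
$n^{-\theta_{jk}/2}$ in that direction. Our upper bound shows that no truth is
worse than these.

For the Schr\"odinger example of \cite{JPG}, with $\omega=\kappa$, the method
is adaptive only if the potential is constant. It has no uniform polynomial
rate unless the potential is a trigonometric polynomial. The failure can also
occur at a fixed smooth truth (Theorem \ref{fixed}). On the other hand, formula
(\ref{theta}) shows how to repair the method: take for $\{\psi_k\}$ the
Gram--Schmidt orthonormalization of $\{\T\phi_j\}$. This gives the minimax rate
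with no logarithm, no loss in the exponent and no self-similarity, under the
single link condition of \cite{GVY} (Theorem \ref{repair}). Orthonormal bases
of the spaces $\T\operatorname{span}\{\phi_1,\dots,\phi_J\}$ are a standard
tool in least squares projection methods \cite{AKS,GVY}. What is new here is
that the artificial likelihood needs them.

Section \ref{S2} fixes the setting. The results are stated in Section \ref{S3}
and applied to two examples in Section \ref{S4}. Section \ref{S5} contains
concluding remarks, and all proofs are given in Section \ref{S6}.

\section{Basic settings and assumptions}\label{S2}

\textbf{Notations:}
\begin{itemize}
\item $\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and inner product of $H$,
$G$ or $\ell^2$.
\item $\PP$ and $\E$ refer to the law of the data (\ref{model}). We always take
$n\ge2$.
\item $x\lesssim y$ means $x\le Cy$ with $C$ independent of $n$ and of the
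running indices. We write $x\asymp y$ if $x\lesssim y\lesssim x$.
\end{itemize}

\subsection{Preliminaries}
Fix orthonormal bases $\{\phi_j\}_{j\ge1}$ of $H$ and $\{\psi_k\}_{k\ge1}$ of
$G$. Write $u_j=(u,\phi_j)$ for $u\in H$ and $m_k=(m,\psi_k)$ for $m\in G$.
Weights $\kappa_j$ and $\omega_k$ define Hilbert scales with norms
\begin{align*}
\|u\|_{H^s}^2=\sum_j\kappa_j^{2s}u_j^2,\qquad
\|m\|_{G^s}^2=\sum_k\omega_k^{2s}m_k^2 .
\end{align*}
For $\beta,R>0$ we use the classes
\begin{align*}
S^\beta(R)=\{u:\|u\|_{H^\beta}\le R\},\qquad
\U^\beta(R)=\Big\{u:\sup_{t>0}t^{2\beta}\sum_{\kappa_j\ge t}u_j^2\le R^2\Big\}.
\end{align*}
We have $S^\beta(R)\subset\U^\beta(R)$, and every hyperrectangle of order
$\beta$ lies in some $\U^\beta(R)$. Upper bounds will be proved over the larger
class and lower bounds over the smaller one.

\subsection{Assumptions}
The first two assumptions are in force unless we say otherwise.

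\textbf{Assumption 1}: The sequences $\kappa$ and $\omega$ are nondecreasing,
$\kappa_1,\omega_1\ge1$, and $\kappa_j\asymp\omega_j\asymp j$. We write
$\omega_*=\min\{\omega_k:\omega_k>1\}$.

\textbf{Assumption 2}: There is $a\ge0$ such that, for every $s\ge0$, the
operator $\T$ defines an isomorphism of $H^{s-a}$ onto $G^s$.

Let $L(s)$ be the norm of $\T^{-1}:G^s\to H^{s-a}$. By interpolation, $L$ is
bounded on bounded intervals. Note that $\T^{-1}\psi_k$ belongs to every $H^s$.
We set
\begin{align*}
r_\beta=1+2\beta+2a,\qquad \rho=2\beta/r_\beta,\qquad N_\beta=n^{1/r_\beta}.
\end{align*}
Then $n^{-\rho}=N_\beta^{-2\beta}=N_\beta^{1+2a}/n$, and $n^{-\rho/2}$ is the
minimax rate.

The index $r$ will be sought in $(1,A_n]$, where $A_n\to\infty$. The next
assumption is used only for lower bounds, and only where it is mentioned.

\textbf{Assumption 3}: We have $A_n\ge\log n/\log\omega_*$, and no $\kappa_j$
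lies strictly between $\omega_1$ and $\omega_*$.

The second requirement is automatic if $\omega_1>1$ or if $\omega=\kappa$.

\begin{remark}\label{dict}
In \cite{JPG} the prior is $\mathcal N(0,\mathcal C^\alpha)$, where
$\mathcal C\phi_j=\lambda_j^2\phi_j$ and $\lambda_j\asymp j^{-p/h}$. In the
notation of that paper, the method corresponds to $G=H$, $\psi=\phi$ and
\begin{align*}
\kappa_j=\lambda_j^{-h/p},\quad\omega_k=k,\quad a=\tfrac ph(\Delta-1),\quad
r=1+2\tilde\alpha,\quad A_n=1+2\log n .
\end{align*}
The maximizer is then lowered by a multiple of $\log\log n/\log n$. Our
Assumption 2 is condition (2) of their Assumptions 2, together with
surjectivity. Their conditions (3)--(6) are not needed. Assumptions 1--3 hold
in both of their examples.
\end{remark}

\section{Posterior contraction}\label{S3}

Two problems are involved. Throughout, $m=\T\ud$.

\textbf{Original Problem}:
\begin{itemize}
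\item Data: $d=\T u+n^{-1/2}\eta$.
\item Prior: the $u_j\sim\mathcal N(0,\kappa_j^{2a-r})$ are independent, with
$r>1+2a$.
\item Posterior: $\mu^d_r$.
\end{itemize}

\textbf{Artificial Diagonal Problem}:
\begin{itemize}
\item Data: $d_k=(d,\psi_k)=m_k+n^{-1/2}\eta_k$, with independent standard
normal $\eta_k$.
\item Prior: the $m_k\sim\mathcal N(0,\omega_k^{-r})$ are independent, with
$r>1$.
\end{itemize}

As in \cite{KSVZ,JPG}, the log-likelihood of the second problem is
\begin{align}\label{lik}
\ell_n(r)=-\frac12\sum_{k=1}^\infty\Big(\log\Big(1+\frac n{\omega_k^r}\Big)
-\frac{n^2d_k^2}{\omega_k^r+n}\Big).
\end{align}
Let $\hat r$ be a measurable maximizer of $\ell_n$ over $(1,A_n]$. By Lemma
\ref{reduce} below, with probability tending to one a maximizer exists and
exceeds $1+2a$. Otherwise we define $\mu^d_{\hat r}$ arbitrarily.

\subsection{Analysis of the artificial diagonal problem}
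Define
\begin{align*}
N(r)=n^{1/r},\qquad Q(r)=\sum_{\omega_k\le N(r)}\omega_k^rm_k^2,\qquad
F(r)=\sum_k\min\{\omega_k^r,n\}m_k^2 .
\end{align*}
Here $N(r)$ is the effective dimension, and we write $\hat N=N(\hat r)$.
Clearly
\begin{align}\label{FQ}
F(r)=Q(r)+n\sum_{\omega_k>N(r)}m_k^2 .
\end{align}
The noise will enter through the single variable
\begin{align*}
Z=1+\sup_{J\ge1}J^{-2/3}\Big|\sum_{k\le J}(\eta_k^2-1)\Big| .
\end{align*}
It is finite almost surely by the law of the iterated logarithm, and its law
depends on neither $n$ nor $\ud$.

\begin{lemma}\label{likLemma}
Let $r,t>1$ and $Z<\infty$. The following hold with constants that depend only
on $\omega$, and in (2) also on $N_0$.
\begin{enumerate}
\item If $\ell_n(r)\ge\ell_n(t)$, then
$N(r)+F(r)\lesssim Z^3+\big(t+\frac1{t-1}\big)N(t)+F(t)$.
\item If $\ell_n(r)\ge\ell_n(t)$, $t\ge2$ and $\omega_*\le N(t)\le N_0$, then
$t-r\lesssim Z^3+F(t)$.
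\item If $r\ge2$ and $\ell_n'(r)\ge0$, then
$Q(r)\lesssim\|m\|^2+ZN(r)\log(eN(r))$.
\end{enumerate}
\end{lemma}

The use of the derivative in (3) follows \cite{KSVZ}.

\subsection{Transfer to the original problem}
For $r>1+2a$ and $N=N(r)$, define a bias norm and a variance term by
\begin{align*}
\B_r(u)^2=\sum_j\min\Big\{1,\frac{\kappa_j}N\Big\}^{2(r-a)}u_j^2,\qquad
\V(r)=\sum_j\frac{\max\{\kappa_j,N\}^{2a}(1+\tilde\eta_j^2)}{n+\kappa_j^r},
\end{align*}
where $\tilde\eta_j=(\eta,\kappa_j^a\T\phi_j)$. The function $\V$ is
nonincreasing in $r$. The $\tilde\eta_j$ have bounded variances, and
$(n+\kappa_j^r)^{-1}\le n^{-1}\min\{1,N/\kappa_j\}^r$. Hence, for each fixed
$r_1>1+2a$,
\begin{align}\label{EV}
\E\V(r)\lesssim N(r)^{1+2a}/n\qquad\text{uniformly in }r\ge r_1 .
\end{align}
The constants in the next lemma do not depend on $r$. This is essential,
because $\hat r$ may be of order $\log n$.

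\begin{lemma}\label{postLemma}
There are $c_0,C_0>0$ such that, almost surely, for all $r>1+2a$,
\begin{align}\label{postUp}
\int\|u-\ud\|^2\,\mu^d_r(du)\le C_0\big(\B_r(\ud)^2+\V(r)\big).
\end{align}
Moreover, if $0<\Delta\le\kappa_j^{-a}\min\{1,\kappa_j^r/n\}|\ud_j|$ for some
$j$, then
\begin{align}\label{postLow}
\mu^d_r\{u:\|u-\ud\|\le c_0\Delta\}\le C_0\V(r)/\Delta^2 .
\end{align}
\end{lemma}

The part of the truth that the artificial problem regards as resolved is
\begin{align*}
\ul_r=\sum_{\omega_k\le N(r)}m_k\T^{-1}\psi_k .
\end{align*}
The number $\theta$ enters through the bias of this part.

\begin{lemma}\label{transfer}
For $r>1+2a$ and $a\le s\le r/2$,
\begin{align}\label{tr1}
\B_r(\ul_r)^2\le2L(s)^2\,n^{-\theta}N(r)^{2a-2s(1-\theta)}Q(r).
\end{align}
In particular, the choice $s=r/2$ gives
\begin{align}\label{tr2}
\B_r(\ul_r)^2\le2L(r/2)^2\,n^{-1}N(r)^{2a}Q(r).
\end{align}
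\end{lemma}

All other contributions to the error are of minimax order.

\begin{lemma}\label{reduce}
Let $\U\subset\U^\beta(R)$. In the following, the constants and the threshold
for $n$ may depend on $z\ge1$, but are uniform over $\ud\in\U$.
\begin{enumerate}
\item For large $n$, on $\{Z\le z\}$, the maximizer $\hat r$ exists and exceeds
$1+2a$, and
\begin{align}\label{loc}
\hat N+F(\hat r)\lesssim N_\beta .
\end{align}
If in addition $\hat r\ge2$, then
\begin{align}\label{score}
Q(\hat r)\lesssim\hat N\log(e\hat N)\le\hat N^2 .
\end{align}
\item Let $\tau\ge0$ and $r^*<\infty$. Suppose that, for every $z$ and all
large $n$, we have $\B_{\hat r}(\ul_{\hat r})^2\lesssim n^{-\tau}$ on
$\{Z\le z,\ \hat r\ge r^*\}$. Then $n^{-\min\{\rho,\tau\}/2}$ is a contraction
rate over $\U$.
\end{enumerate}
\end{lemma}

\subsection{Posterior contraction for the original problem}
We can now state the main result.

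\begin{theorem}\label{main}
Let $\beta,R>0$, let $\theta$ be given by (\ref{theta}), and put
$\epsilon_n^*=n^{-\min\{\rho,\theta\}/2}$.
\begin{enumerate}
\item The sequence $\epsilon_n^*$ is a contraction rate over $\U^\beta(R)$.
\item Let Assumption 3 hold, let $(j,k)\in\mathcal P$ and $c>0$, and take the
truths $\ud=c\,n^{-\theta_{jk}/2}\T^{-1}\psi_k$. Then, for every
$\delta_n\to0$,
\begin{align*}
\E\,\mu^d_{\hat r}\{u:\|u-\ud\|\le\delta_nn^{-\theta_{jk}/2}\}\to0 .
\end{align*}
This remains true if $\hat r$ is shifted by a bounded amount.
\item Under Assumption 3, every contraction rate $\epsilon_n$ over $S^\beta(R)$
satisfies $\epsilon_n\ge n^{-o(1)}\epsilon_n^*$. If $\rho\le\theta$, or if the
infimum in (\ref{theta}) is attained, then $\epsilon_n\gtrsim\epsilon_n^*$.
\end{enumerate}
\end{theorem}

For $\theta<1$, the method is thus minimax exactly when
$\beta\le(a+\frac12)\theta/(1-\theta)$. Letting $\beta\to\infty$ gives a
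characterization of adaptivity.

\begin{corollary}\label{rigid}
Let $\omega=\kappa$ and let Assumption 3 hold. The following are equivalent.
\begin{enumerate}
\item For all $\beta,R>0$, $n^{-\rho/2}$ is a contraction rate over
$S^\beta(R)$.
\item For all $\beta,\epsilon>0$, $n^{-\rho/2+\epsilon}$ is a contraction rate
over $S^\beta(1)$.
\item For all $t$, $\operatorname{span}\{\psi_k:\kappa_k\le t\}
=\T\operatorname{span}\{\phi_j:\kappa_j\le t\}$.
\end{enumerate}
If $\kappa$ is strictly increasing, (3) says that $\{\psi_k\}$ is, up to signs,
the Gram--Schmidt orthonormalization of $\{\T\phi_j\}$. If $G=H$, $\psi=\phi$
and $\T$ is self-adjoint, (3) says that $\T$ commutes with the prior
covariance.
\end{corollary}

The truths in Theorem \ref{main} (2) vary with $n$ unless $\omega_k=1$. At a
fixed truth, what matters is the decay of the entries $b_{jk}$ on the scale
$\exp(-\log^2\kappa_j)$. Put
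\begin{align*}
\gamma_k=\liminf_{j\to\infty}\frac{-\log b_{jk}^2}{\log^2\kappa_j}
\in[0,\infty],\qquad
\theta^*=\min\Big\{1,\ \inf_k\gamma_k\log\omega_k\Big\}.
\end{align*}

\begin{theorem}\label{fixed}
Let $\omega_1>1$.
\begin{enumerate}
\item Let Assumption 3 hold and let $\gamma_k\log\omega_k<\tau<1$. At the fixed
truth $\ud=\T^{-1}\psi_k$, which belongs to every $H^s$,
\begin{align*}
\liminf_{n\to\infty}\E\,\mu^d_{\hat r}\{u:\|u-\ud\|\le n^{-\tau/2}\}=0 .
\end{align*}
Such a $k$ exists for every $\tau\in(\theta^*,1)$.
\item Suppose that $\log L(s)\lesssim s^2$ for $s\ge1$, and let
$0<\tau<\theta^*$. Then $n^{-\min\{\rho,\tau\}/2}$ is a contraction rate at
every $\ud\in\U^\beta(R)$.
\end{enumerate}
\end{theorem}

The minimax rate can be restored by changing the basis, the search range or the
class of truths.

\begin{theorem}\label{repair}
Let $\beta,R>0$.
\begin{enumerate}
\item In place of Assumption 2, assume only that
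\begin{align}\label{link}
\|\T u\|\asymp\|u\|_{H^{-a}},\qquad u\in H .
\end{align}
Let $\omega=\kappa$, and let $\{\psi_k\}$ be the Gram--Schmidt
orthonormalization of $\{\T\phi_j\}$. Then, for any $A_n\to\infty$,
$n^{-\rho/2}$ is a contraction rate over $\U^\beta(R)$.
\item The same rate holds for any basis satisfying Assumption 2, provided
$A_n\to\infty$ so slowly that $\sup_{s\le A_n/2}L(s)\le n^{o(1)}$.
\item For any basis satisfying Assumption 2, any $A_n\to\infty$ and any
$\delta,\sigma>0$, the same rate holds over the set of $\ud\in\U^\beta(R)$ such
that $\sum_{\omega_k>t}m_k^2\ge\delta t^{-\sigma}$ for all $t\ge1$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (3) covers the truths for which $m$ is self-similar in the sense of
\cite{JPG}. It removes the logarithm and the loss in the exponent from their
rate. It also removes their shift of the maximizer, whose size depends on the
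unknown regularity. In the main theorem of \cite{JPG}, the self-similar class
is intersected with a Sobolev ball of the same order. Read literally, that
intersection is empty, because each block of a self-similar sequence
contributes a fixed amount to the Sobolev norm. This is why we work with
$\U^\beta(R)$.
\end{remark}

\section{Examples}\label{S4}

Let $H=G=\dot L^2(\mathbb T^h)$ be the space of square integrable functions
with mean zero on $\mathbb T^h=\mathbb R^h/\mathbb Z^h$. Let $\mathcal A_0$ be
the negative Laplacian. Let $\mathcal M_q$ be multiplication by a function
$q\ge0$, followed by subtraction of the mean. We take
\begin{align*}
\T=(\mathcal A_0+\mathcal M_q)^{-1}.
\end{align*}
Let $\{\phi_j\}$ be the real Fourier basis, ordered by the length of the
frequency $\xi\in\mathbb Z^h\setminus\{0\}$, and let $\kappa_j=(2\pi|\xi|)^h$.
Then the prior covariances are powers of $\mathcal A_0$, we have
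$H^s=\dot H^{hs}(\mathbb T^h)$, and $a=2/h$.

\subsection{Example 1--a smooth potential in the Fourier basis}
Let $q\in C^\infty(\mathbb T^h)$ and $\psi=\phi$. This is Example 1 of
\cite{JPG}. Assumption 2 holds by elliptic regularity and the positivity of
$\mathcal A_0+\mathcal M_q$. Define
\begin{align*}
\gamma(q)=\liminf_{|\nu|\to\infty}\frac{-\log|\hat q(\nu)|^2}{\log^2|\nu|}.
\end{align*}

\begin{theorem}\label{ex}
With the choices $\omega_k=k$ and $A_n=1+2\log n$ of \cite{JPG}, the posterior
is inconsistent at the smooth truth $(\mathcal A_0+\mathcal M_q)\phi_1$, with
or without the shift in Remark \ref{dict}. With $\omega=\kappa$, the following
hold.
\begin{enumerate}
\item We have $\theta=1$ if and only if $q$ is constant, and $\theta>0$ if and
only if $q$ is a trigonometric polynomial. If $h=1$ and $q$ has degree $g\ge1$,
then the infimum in (\ref{theta}) is attained and
\begin{align*}
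\theta=\frac{\log2\pi}{\log(2\pi(g+1))}.
\end{align*}
\item We have $\theta^*=\min\{1,\gamma(q)\log(2\pi)/h\}$. If $\gamma(q)>0$,
then $\log L(s)\lesssim s^2$ for $s\ge1$.
\item For every sequence $A_n\to\infty$, however slow, there are a smooth
$q\ge0$ and a smooth truth at which no $n^{-\tau}$ with $\tau>0$ is a
contraction rate.
\end{enumerate}
\end{theorem}

The inconsistency in the first assertion comes from a mismatch of the weights,
and it occurs even for $q=0$. The failures in (1)--(3) are caused by
non-commutativity. For example, let $h=1$, $\omega=\kappa$ and
$q(x)=1+\cos2\pi x$, and let Assumption 3 hold. The method is minimax over
$S^\beta(R)$ exactly for
\begin{align*}
\beta\le\frac{5\log2\pi}{2\log2}\approx6.63 .
\end{align*}
For all larger $\beta$ its exact rate is $n^{-\theta/2}$, with
$\theta/2\approx0.363$. The same is true for $1+\varepsilon\cos2\pi x$ with any
$\varepsilon\in(0,1]$. Part (3) shows that the restriction on $A_n$ in Theorem
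\ref{repair} (2) has to depend on the operator.

\subsection{Example 2--a rough potential in the Gram--Schmidt basis}
Now let $q\ge0$ be only bounded and measurable. The self-adjoint operator
$\mathcal A_0+\mathcal M_q$ is an isomorphism of $\dot H^2$ onto $\dot L^2$, so
(\ref{link}) follows by duality. By Theorem \ref{repair} (1), the artificial
problem in the Gram--Schmidt basis gives the minimax rate
$n^{-\sigma/(2\sigma+4+h)}$ over balls of $\dot H^\sigma(\mathbb T^h)$, for all
$\sigma>0$ simultaneously.

The new coefficients come from one factorization, which depends on neither $r$
nor $n$. If $\mathsf L\mathsf L^\top$ is the Cholesky factorization of the Gram
matrix $((\T\phi_i,\T\phi_j))_{i,j\le J}$, then
$(d_k)_{k\le J}=\mathsf L^{-1}((d,\T\phi_i))_{i\le J}$.

\section{Conclusions}\label{S5}

Norm equivalences, even of all orders, do not suffice to transfer a regularity
estimate from a diagonal problem to a non-diagonal one. They suffice as long as
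the estimate stays bounded, and self-similarity serves only to guarantee this.
In general the transfer is governed by the zero pattern of $\T^{-1}$, and with
matching weights it is free of loss for all regularities exactly in the block
triangular case.

All our statements are asymptotic. The constant in the lower bound is
proportional to $|b_{jk}|$, so a small entry matters only at low noise levels.
If $\theta<\rho$ and the infimum in (\ref{theta}) is not attained, we have
found the exponent of the rate but not its exact order. We have not studied the
coverage of credible sets.

\section{Appendix}\label{S6}

\begin{proof}[\textbf{Proof of Lemma \ref{likLemma}}]
Put $w_k(r)=n/(n+\omega_k^r)$ and $D(r)=-\sum_k\log(1-w_k(r))$. Then
\begin{align*}
2\ell_n(r)=-D(r)+\sum_kw_k(r)\,nd_k^2,\qquad
\tfrac12F(r)\le n\sum_k(1-w_k(r))m_k^2\le F(r).
\end{align*}
Since $\sum_{k\le J}\eta_k^2\le ZJ$, the series (\ref{lik}) and its termwise
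derivative converge locally uniformly on $(1,\infty)$. Comparison with an
integral gives
\begin{align}\label{Dbound}
D(t)\lesssim N(t)\int_0^\infty\log(1+y^{-t})\,dy
\lesssim\Big(t+\frac1{t-1}\Big)N(t).
\end{align}
Let $v_k$ be summable and nonincreasing, with
$0\le v_k\le2\min\{1,N/\omega_k\}$ for some $N\ge1$. Summation by parts and the
inequality $k^{2/3}-(k-1)^{2/3}\le k^{-1/3}$ give
\begin{align}\label{abel}
\Big|\sum_kv_k(\eta_k^2-1)\Big|\le Z\sum_J(v_J-v_{J+1})J^{2/3}
\le Z\sum_kv_kk^{-1/3}\lesssim ZN^{2/3}.
\end{align}

\textbf{Step 1}. We prove (1) for $r\ge t$. In this case $N(r)\le N(t)$. Put
$\delta_k=w_k(t)-w_k(r)\in[0,w_k(t)]$. The hypothesis gives
$\sum_k\delta_knd_k^2\le D(t)$. Using $nm_k^2\le2nd_k^2+2\eta_k^2$, the bound
$\sum_kw_k(t)\le D(t)$ and (\ref{abel}), we obtain
\begin{align*}
\tfrac12F(r)\le F(t)+\sum_k\delta_knm_k^2\le F(t)+4D(t)+CZN(t)^{2/3}.
\end{align*}
Now apply (\ref{Dbound}) and $ZN(t)^{2/3}\le Z^3+N(t)$.

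\textbf{Step 2}. We prove (1) for $r\le t$. In this case $F(r)\le F(t)$. Write
$w_k=w_k(r)$, $w_k'=w_k(t)$ and $N=N(r)$. Since
$0\le w_k-w_k'\le w_k(1-w_k')$, we have
\begin{align*}
(w_k-w_k')nd_k^2
&\le w_k\eta_k^2+2w_k|\eta_k|(1-w_k')\sqrt n|m_k|+(1-w_k')nm_k^2\\
&\le(w_k+\tfrac14w_k^2)\eta_k^2+5(1-w_k')nm_k^2 .
\end{align*}
The hypothesis and (\ref{abel}) therefore give
\begin{align}\label{star}
D(r)-D(t)\le\sum_k(w_k+\tfrac14w_k^2)+CZN^{2/3}+5F(t).
\end{align}
We have $-\log(1-w_k)\ge w_k+w_k^2/2$. Also $w_k\ge1/2$ when $\omega_k\le N$,
so that $\frac14\sum_kw_k^2\ge cN-1$. Hence
$cN\le1+D(t)+5F(t)+CZN^{2/3}$. Young's inequality and (\ref{Dbound}) complete
the proof of (1).

\textbf{Step 3}. For (2) we may assume that $r\le t$. Then all terms of the
series $D(r)-D(t)$ are nonnegative. Since $n\omega_*^{-t}\ge1$, a term with
$\omega_k=\omega_*$ is at least $(t-r)\log\omega_*-\log2$. The terms with
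$\omega_k>N(t)$ are at least $w_k+w_k^2/2-(N_0/\omega_k)^2$, and the number of
the remaining terms is bounded. Thus
\begin{align*}
D(r)-D(t)\ge(t-r)\log\omega_*+\sum_k(w_k+\tfrac12w_k^2)-C .
\end{align*}
Together with (\ref{star}), this gives
\begin{align*}
(t-r)\log\omega_*\le C+5F(t)+CZN^{2/3}-cN\lesssim Z^3+F(t).
\end{align*}

\textbf{Step 4}. For (3), keep the notation $w_k=w_k(r)$ and $N=N(r)$.
Differentiation gives
\begin{align*}
2\ell_n'(r)=\sum_k(w_k-w_k^2\omega_k^rd_k^2)\log\omega_k .
\end{align*}
If this is nonnegative and $r\ge2$, then
\begin{align*}
\frac{\log\omega_*}4\sum_{1<\omega_k\le N}\omega_k^rd_k^2
\le\sum_k\min\{1,N/\omega_k\}^2\log\omega_k\lesssim N\log(eN).
\end{align*}
For $\omega_k\le N$ we have $\omega_k^rm_k^2\le2\omega_k^rd_k^2+2\eta_k^2$, and
$\sum_{\omega_k\le N}\eta_k^2\lesssim ZN$. The indices with $\omega_k=1$
contribute at most $\|m\|^2$ to $Q(r)$.
\end{proof}

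\begin{proof}[\textbf{Proof of Lemma \ref{postLemma}}]
We use the coordinates $x_j=\kappa_j^{-a}u_j$ and write $\T u=Kx$. By
Assumption 2 with $s=0$, the operator $\Gamma=K^*K$ on $\ell^2$ satisfies
$cI\le\Gamma\le CI$. Let $W=\operatorname{diag}(\kappa_j^r)$, so that the prior
of $x$ is $\mathcal N(0,W^{-1})$. By Gaussian conjugacy (see \cite{KVZ}), the
posterior of $x$ is Gaussian with covariance $(n\Gamma+W)^{-1}$ and mean
$(n\Gamma+W)^{-1}(n\Gamma x^\dag+\sqrt n\tilde\eta)$. The resolvent identity
gives $(n\Gamma+W)^{-1}=U(n+W)^{-1}$, where
\begin{align*}
U=I+n(n\Gamma+W)^{-1}(I-\Gamma),\qquad U^{-1}=I+n(n+W)^{-1}(\Gamma-I).
\end{align*}
Both operators are bounded on $\ell^2$, uniformly in $n$ and $r$. A posterior
draw can therefore be written as
\begin{align}\label{draw}
x-x^\dag=-Uf+U\zeta+x^0,\qquad
f_j=\frac{\kappa_j^rx_j^\dag}{n+\kappa_j^r},\quad
\zeta_j=\frac{\sqrt n\,\tilde\eta_j}{n+\kappa_j^r},
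\end{align}
with $x^0\sim\mathcal N(0,(n\Gamma+W)^{-1})$. Outside one null set, this
formula defines the posterior for all $r$ at once.

Let $|x|^2=\sum_j\max\{\kappa_j,N\}^{2a}x_j^2$. Then $\|x\|\le\|u\|\le|x|$ and
$N^a\|x\|\le|x|$. Since $r\ge a$, we have $|n(n+W)^{-1}y|\le N^a\|y\|$ for all
$y\in\ell^2$. The identity $U=I+n(n+W)^{-1}(I-\Gamma)U$ now yields
\begin{align*}
|Uy|\le|y|+CN^a\|y\|\lesssim|y| .
\end{align*}
By definition, $|f|\le\B_r(\ud)$ and $|\zeta|^2\le\V(r)$. Since
$(n\Gamma+W)^{-1}\le C(n+W)^{-1}$, the mean of $|x^0|^2$ is at most $C\V(r)$.
This proves (\ref{postUp}).

For (\ref{postLow}), note that $\|f\|\ge|f_j|\ge\Delta/2$. Hence
$\|Uf\|\ge2c_0\Delta$ for a suitable $c_0$. By (\ref{draw}), the inequality
$\|u-\ud\|\le c_0\Delta$ then forces $\|U\zeta+x^0\|\ge c_0\Delta$. Markov's
inequality finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{transfer}}]
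Write $N=N(r)$. By (\ref{theta}), $b_{jk}\ne0$ implies
$\omega_k\ge\kappa_j^\theta$. Fix $t>0$, and let $m^{(t)}$ be the part of $m$
with $t^\theta\le\omega_k\le N$. Then $\ul_r$ and $\T^{-1}m^{(t)}$ have the
same $j$th coefficient whenever $\kappa_j\ge t$. Therefore
\begin{align*}
\sum_{\kappa_j\ge t}(\ul_r)_j^2\le t^{-2(s-a)}L(s)^2\|m^{(t)}\|_{G^s}^2
\le L(s)^2Q(r)\,t^{-p_0},
\end{align*}
where $p_0=2(s-a)+\theta(r-2s)\le r-2a$. Put $p_1=2(r-a)$. Then $p_1\le2r$ and
$p_1-p_0\ge r$. By Fubini's theorem,
\begin{align*}
\B_r(\ul_r)^2=\frac{p_1}{N^{p_1}}\int_0^Nt^{p_1-1}
\sum_{\kappa_j\ge t}(\ul_r)_j^2\,dt
\le\frac{p_1}{p_1-p_0}L(s)^2Q(r)N^{-p_0}.
\end{align*}
Finally, $N^{-p_0}=n^{-\theta}N^{2a-2s(1-\theta)}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{reduce}}]
\textbf{Step 1}. For $t>0$, split $\ud=u'+u''$ according to $\kappa_j<t$ and
$\kappa_j\ge t$. The definition of $\U^\beta(R)$ gives
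$\|u'\|_{H^{\beta+1}}\lesssim t$ and $\|u''\|_{H^{-a}}\lesssim t^{-\beta-a}$.
By Assumption 2,
\begin{align}\label{tail}
\Big(\sum_{\omega_k\ge t}m_k^2\Big)^{1/2}
\le t^{-\beta-a-1}\|\T u'\|_{G^{\beta+a+1}}+\|\T u''\|\lesssim t^{-\beta-a}.
\end{align}
In particular $\|m\|\lesssim1$. Integration and dyadic summation of
(\ref{tail}) give
\begin{align}\label{tail2}
F(r_\beta)=\int_0^{N_\beta}r_\beta t^{r_\beta-1}\sum_{\omega_k\ge t}m_k^2\,dt
\lesssim N_\beta,\qquad
\sum_{\omega_k>N_\beta}\omega_k^{2a}m_k^2\lesssim n^{-\rho}.
\end{align}

Let $Z\le z$, and let $n$ be so large that $A_n\ge r_\beta$. By Lemma
\ref{likLemma} (1), every $r$ with $\ell_n(r)\ge\ell_n(r_\beta)$ satisfies
$N(r)+F(r)\le C_zN_\beta$. Such an $r$ is at least
$r_n'=\log n/\log(C_zN_\beta)$, and $r_n'\to r_\beta>1+2a$. By continuity a
maximizer exists for large $n$, and it satisfies (\ref{loc}). A maximizer over
$(1,A_n]$ has $\ell_n'(\hat r)\ge0$, so (\ref{score}) follows from Lemma
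\ref{likLemma} (3).

\textbf{Step 2}. We stay on $\{Z\le z\}$. By Assumption 2 with $s=a$, and by
(\ref{FQ}), (\ref{loc}) and (\ref{tail2}),
\begin{align*}
\B_{\hat r}(\ud-\ul_{\hat r})^2\le\|\ud-\ul_{\hat r}\|^2
\lesssim\sum_{\omega_k>\hat N}\omega_k^{2a}m_k^2
\lesssim N_\beta^{2a}\frac{F(\hat r)}n+n^{-\rho}\lesssim n^{-\rho}.
\end{align*}
If $\hat r<r^*$, then (\ref{tr2}), (\ref{loc}) and $Q\le F$ give
$\B_{\hat r}(\ul_{\hat r})^2\lesssim n^{-\rho}$. If $\hat r\ge r^*$, we use the
hypothesis. Moreover $\V(\hat r)\le\V(r_n')$, and
$\E\V(r_n')\lesssim n^{-\rho}$ by (\ref{EV}). Hence (\ref{postUp}) and Markov's
inequality give
\begin{align*}
\sup_{\ud\in\U}\E\,\mu^d_{\hat r}\{\|u-\ud\|\ge M_nn^{-\min\{\rho,\tau\}/2}\}
\le\PP(Z>z)+C_z'M_n^{-2}.
\end{align*}
Let $n\to\infty$ and then $z\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
\textbf{Step 1}. If $\theta=1$, then (\ref{tr1}) with $s=a$ and (\ref{loc})
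give
\begin{align*}
\B_{\hat r}(\ul_{\hat r})^2\lesssim n^{-1}\hat N^{2a}F(\hat r)
\lesssim n^{-\rho}.
\end{align*}
If $\theta<1$, take $s=(1+a)/(1-\theta)$ and $r^*=2s\ge2$. For $\hat r\ge r^*$,
inequalities (\ref{tr1}) and (\ref{score}) give
\begin{align*}
\B_{\hat r}(\ul_{\hat r})^2\lesssim n^{-\theta}\hat N^{-2}Q(\hat r)
\lesssim n^{-\theta}.
\end{align*}
In both cases (1) follows from Lemma \ref{reduce}.

\textbf{Step 2}. We first record a consequence of (\ref{postLow}), (\ref{EV})
and the monotonicity of $\V$. Suppose that $\hat r\ge t_n'$ on $\{Z\le z\}$,
where $t_n'\to\infty$ is deterministic. Let $j$, which may depend on $n$, be
such that $\Delta_n=\kappa_j^{-a}\min\{1,\kappa_j^{t_n'}/n\}|\ud_j|$ is
positive. Then, for large $n$,
\begin{align}\label{lower}
\E\,\mu^d_{\hat r}\{\|u-\ud\|\le c_0\Delta_n\}
\le\PP(Z>z)+\frac{CN(t_n')^{1+2a}}{n\Delta_n^2}.
\end{align}

Now let $(j,k)\in\mathcal P$, and let $\ud$ be as in (2). These truths stay in
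a fixed Sobolev ball, so Lemma \ref{reduce} (1) applies. Put
$t_n=\log n/\log\kappa_j$. Since $\kappa_j>\omega_1$, Assumption 3 gives
$N(t_n)=\kappa_j\ge\omega_*$ and $t_n\le A_n$. Also
\begin{align*}
F(t_n)\le c^2n^{-\theta_{jk}}\omega_k^{t_n}=c^2 .
\end{align*}
By Lemma \ref{likLemma} (2), we have $\hat r\ge t_n':=t_n-C_z$ on $\{Z\le z\}$.
A bounded shift of $\hat r$ only changes $C_z$. We have $N(t_n')\to\kappa_j$
and
\begin{align*}
\Delta_n=c\,\kappa_j^{-a-C_z}|b_{jk}|\,n^{-\theta_{jk}/2}.
\end{align*}
Since $\theta_{jk}<1$, the last term of (\ref{lower}) tends to zero. For large
$n$ we have $\delta_nn^{-\theta_{jk}/2}\le c_0\Delta_n$. Letting $n\to\infty$
and then $z\to\infty$ proves (2).

\textbf{Step 3}. Let $\epsilon_n$ be a contraction rate over $S^\beta(R)$. For
small $c$ the truths in (2) lie in $S^\beta(R)$. If
$\epsilon_nn^{\theta_{jk}/2}\to0$ along a subsequence, then a slowly growing
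$M_n$ contradicts (2). Hence $\epsilon_n\gtrsim n^{-\theta_{jk}/2}$ for each
fixed $(j,k)\in\mathcal P$.

It remains to show that $\epsilon_n\gtrsim n^{-\rho/2}$, which is the usual
minimax bound. Put $J=\lceil N_\beta\rceil$ and consider the vectors
$cJ^{-\beta-1/2}\sum_{J<j\le2J}v_j\phi_j$ with $v_j\in\{0,1\}$. For small $c$
they lie in $S^\beta(R)$. By the Varshamov--Gilbert bound, at least $2^{J/8}$
of them have mutual distances $\gtrsim cJ^{-\beta}$. The Kullback--Leibler
divergences $\frac n2\|\T(u-u')\|^2$ between them are $\lesssim c^2J$. For
small $c$, Fano's method \cite[Theorem 2.5]{Tsy} shows that every estimator has
error $\gtrsim n^{-\rho/2}$, with probability bounded away from zero, at one of
these vectors. On the other hand, the centre of a nearly smallest ball of
posterior mass at least $1/2$ converges at any contraction rate
\cite[Theorem 2.5]{GGV}. This proves (3).
\end{proof}

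\begin{proof}[\textbf{Proof of Corollary \ref{rigid}}]
Since $\rho\uparrow1$ as $\beta\to\infty$, Theorem \ref{main} shows that (1)
and (2) are each equivalent to $\theta=1$. Every $\theta_{jk}$ with
$(j,k)\in\mathcal P$ is less than one, so $\theta=1$ means that
$\mathcal P=\emptyset$. This says that $\T^{-1}$ maps
$\operatorname{span}\{\psi_k:\kappa_k\le t\}$ into
$\operatorname{span}\{\phi_j:\kappa_j\le t\}$ for all $t$. The two spaces have
the same finite dimension, so this is (3). The assertion about Gram--Schmidt is
immediate. For the last assertion, recall that a self-adjoint operator leaves a
closed subspace invariant if and only if it commutes with the orthogonal
projection onto it.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{fixed}}]
\textbf{Step 1}. Let $m=\psi_k$ and
$t_n=\min\{A_n,(\log n/\log\omega_k)^{1/2}\}$. Then
$F(t_n)\le\omega_k^{t_n}\le N(t_n)$. By Lemma \ref{likLemma} (1), on
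$\{Z\le z\}$ and for large $n$,
\begin{align}\label{Nbar}
\hat N\le\bar N_n:=N(t_n)\log n=n^{o(1)}.
\end{align}
This holds for any $A_n\to\infty$. We may thus apply (\ref{lower}) with
$t_n'=\log n/\log\bar N_n$. For every $j$ with $\kappa_j\ge\bar N_n$ we then
have $\Delta_n=\kappa_j^{-a}|b_{jk}|$.

Under Assumption 3, $\log^2\bar N_n\sim\log\omega_k\log n$. Choose
$\gamma>\gamma_k$ with $\gamma\log\omega_k<\tau$. There are infinitely many $j$
with $b_{jk}^2\ge\exp(-\gamma\log^2\kappa_j)$. For each large such $j$, let $n$
be the largest integer with $\bar N_n\le\kappa_j$. Then
$\log\kappa_j\sim\log\bar N_n$, and so
\begin{align*}
\Delta_n^2\ge n^{-\gamma\log\omega_k-o(1)}.
\end{align*}
Along these $n$ we eventually have $c_0\Delta_n\ge n^{-\tau/2}$, and the last
term of (\ref{lower}) tends to zero. The subsequence does not depend on $z$, so
(1) follows.

\textbf{Step 2}. We verify the hypothesis of Lemma \ref{reduce} (2) for
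$\U=\{\ud\}$. Choose $r^*\ge2$ with $(2+2a)/r^*<1-\tau$, and work on
$\{Z\le z,\ \hat r\ge r^*\}$. All $o(1)$ terms below are uniform on this event.

Fix $k$ with $m_k\ne0$. For large $n$ we have $\omega_k\le\hat N$, since
otherwise $F(\hat r)\ge nm_k^2$, contrary to (\ref{loc}). Then (\ref{score})
gives $\omega_k^{\hat r}\le C_k\hat N\log(e\hat N)$. Take logarithms, multiply
by $\log\hat N$, and use $\hat r\log\hat N=\log n$. This shows that
$\hat N\to\infty$ and that
\begin{align}\label{sqrtlog}
\log^2\hat N\ge(1-o(1))\log\omega_k\log n,\qquad
\hat r^2\le(1+o(1))\frac{\log n}{\log\omega_k}.
\end{align}

Suppose first that $m_k\ne0$ for infinitely many $k$. Then (\ref{sqrtlog})
gives $\hat r^2=o(\log n)$, so that $L(\hat r/2)\le n^{o(1)}$. By (\ref{tr2})
and (\ref{score}), for large $n$,
\begin{align}\label{slow}
\B_{\hat r}(\ul_{\hat r})^2\le n^{-1+o(1)}\hat N^{2+2a}
\le n^{-1+(2+2a)/r^*+o(1)}\le n^{-\tau}.
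\end{align}

Suppose next that $m$ has finite support. It suffices to bound
$\B_{\hat r}(\T^{-1}\psi_k)$ for each $k$ in the support. Choose
$\gamma<\gamma_k$ with $\gamma\log\omega_k>\tau$. Then
$b_{jk}^2\le C_k\kappa_j^{-2}\exp(-\gamma\log^2\kappa_j)$ for all $j$. By
(\ref{sqrtlog}), $\gamma\log^2\hat N\ge\tau\log n$ for large $n$. Write
$\kappa_j=\hat N^y$ with $y\ge0$. Since $1-a/\hat r\ge\tau$,
\begin{align*}
\min\{1,\kappa_j/\hat N\}^{2(\hat r-a)}b_{jk}^2
\le C_k\kappa_j^{-2}n^{-\tau(2(1-y)_++y^2)}\le C_k\kappa_j^{-2}n^{-\tau}.
\end{align*}
Summation over $j$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{repair}}]
For (1), replace $G$ by the closure of the range of $\T$. The discarded data
are pure noise, and they enter neither $\ell_n$ nor the posterior. By
(\ref{link}), the operator $K$ from the proof of Lemma \ref{postLemma} is an
isomorphism of $\ell^2$ onto $G$. In the Gram--Schmidt basis, both $K$ and
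$K^{-1}$ are upper triangular. Hence, for all $J$ and all $x\in\ell^2$,
\begin{align*}
\|K^{-1}\|^{-2}\sum_{j\ge J}x_j^2\le\sum_{k\ge J}(Kx)_k^2
\le\|K\|^2\sum_{j\ge J}x_j^2 .
\end{align*}
Multiply by $\kappa_J^{2s}-\kappa_{J-1}^{2s}\ge0$ (by $\kappa_1^{2s}$ if $J=1$)
and sum over $J$. This gives Assumption 2. Triangularity also gives
$\mathcal P=\emptyset$, so Theorem \ref{main} (1) applies with $\theta=1$.

For (2), choose $r^*\ge2$ with $(2+2a)/r^*<1-\rho$. Since
$L(\hat r/2)\le n^{o(1)}$, estimate (\ref{slow}) holds with $\tau=\rho$,
uniformly over $\U^\beta(R)$. Now apply Lemma \ref{reduce} (2).

For (3), (\ref{FQ}) and (\ref{loc}) give
$n\delta\hat N^{-\sigma}\le F(\hat r)\lesssim N_\beta$. Hence
$\hat r<r^*:=2\sigma/(1-1/r_\beta)$ on $\{Z\le z\}$ for large $n$. The
hypothesis of Lemma \ref{reduce} (2), with $\tau=\rho$, then holds vacuously.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{ex}}]
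Let $\omega_k=k$. Then $\omega_*=2<\kappa_1$, and Assumption 3 holds for
$A_n=1+2\log n$. Since $b_{11}>0$ and $\kappa_1>\omega_1=1$, we have
$(1,1)\in\mathcal P$ and $\theta_{11}=0$. Theorem \ref{main} (2) with $c=1$
shows that the posterior mass of every sequence of shrinking balls around
$\T^{-1}\phi_1$ tends to zero. This excludes consistency. From now on, let
$\omega=\kappa$.

\textbf{Step 1}. For distinct nonzero frequencies $\xi$ and $\xi'$, the entry
of $\T^{-1}$ in the complex Fourier basis is $\hat q(\xi-\xi')$. Whether the
block between two eigenspaces of $\mathcal A_0$ vanishes does not depend on the
bases chosen in them. Thus
\begin{align*}
\theta=\inf\Big\{\frac{\log(2\pi|\xi'|)}{\log(2\pi|\xi|)}:
|\xi|>|\xi'|>0,\ \hat q(\xi-\xi')\ne0\Big\}.
\end{align*}
If $q$ is constant, the set is empty and $\theta=1$. If $\hat q(\nu)\ne0$ for
some $\nu\ne0$, then $\xi'=\nu$ and $\xi=2\nu$ give $\theta<1$. If $\hat q$ has
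infinite support, fix $\xi'$ and let $|\xi|\to\infty$ to get $\theta=0$. If
$\hat q$ is supported in $\{|\nu|\le g\}$, then every admissible pair satisfies
\begin{align*}
\frac{\log(2\pi|\xi|)}{\log(2\pi|\xi'|)}
\le1+\frac{\log(1+g/|\xi'|)}{\log(2\pi|\xi'|)}
\le1+\frac{\log(1+g)}{\log2\pi}.
\end{align*}
For $h=1$ and degree $g$, equality holds at $\xi'=1$ and $\xi=g+1$. This proves
(1).

\textbf{Step 2}. Let $\phi_j$ and $\phi_k$ have frequencies $\xi$ and $\xi'$
with $|\xi|>|\xi'|$. Then $|b_{jk}|\lesssim\max_\pm|\hat q(\xi\pm\xi')|$, and
$\log\kappa_j\sim h\log|\xi|$ as $j\to\infty$. Hence $\gamma_k\ge\gamma(q)/h^2$
for all $k$. Conversely, let $\xi'=(1,0,\dots,0)$. Then $\hat q(\xi-\xi')$ is a
linear combination, with bounded coefficients, of the four entries between the
sines and cosines of frequencies $\xi$ and $\xi'$. So
$\gamma_k=\gamma(q)/h^2$ for one of the two basis functions of frequency
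$\xi'$. These have the smallest weight, with $\log\omega_k=h\log2\pi$. The
formula for $\theta^*$ follows.

For $|\xi'|\ge1$ we have $|\xi|\le|\xi'|(1+|\xi-\xi'|)$. Young's convolution
inequality therefore gives
\begin{align*}
L(s)\le1+\sum_\nu(1+|\nu|)^{hs}|\hat q(\nu)| .
\end{align*}
If $\gamma(q)>0$, then
$|\hat q(\nu)|\lesssim(1+|\nu|)^{-h-1}\exp(-c\log^2(1+|\nu|))$ for some $c>0$.
Hence $L(s)\lesssim\exp(h^2s^2/(4c))$, which proves (2).

\textbf{Step 3}. Take $\psi_k=\sqrt2\cos2\pi x_1$, and let $\bar N_n$ be as in
(\ref{Nbar}). This sequence does not depend on $q$. Choose $n_1<n_2<\cdots$
such that $\nu_l=\lceil\bar N_{n_l}\rceil$ satisfies $\nu_l\ge2$ and
$l^2\log\nu_l\le\log n_l$. The function
\begin{align*}
q(x)=1+\sum_{l\ge1}\nu_l^{-l}\cos(2\pi\nu_lx_1)
\end{align*}
is smooth and nonnegative. Let $\ud=\T^{-1}\psi_k$. For
$\phi_j=\sqrt2\cos(2\pi(\nu_l+1)x_1)$ we have $b_{jk}\ge\nu_l^{-l}/2$ and
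$\kappa_j\ge\bar N_{n_l}$. Hence (\ref{lower}) applies along $n=n_l$, with
$N(t_n')=n^{o(1)}$ and $\Delta_n\gtrsim\nu_l^{-l-2}=n^{-o(1)}$. Along this
subsequence, the posterior mass of a ball of radius $n^{-o(1)}$ around $\ud$
tends to zero. This proves (3).
\end{proof}

\end{document}
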